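# A Short Proof of the Efficiency of Joint Spline Smoothing for Bivariate Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two regression functions observed with correlated errors can be fitted by smoothing splines jointly or separately. Wang, Guo and Brown (2000) compared the two fits under a Bayesian model with known parameters, for complete pairs on a common design. They proved that the error covariance of the separate fit minus that of the joint fit is positive semi-definite. They also proved that its quadratic form is positive outside the unpenalized space when the correlation is nonzero, the smoothing parameters are finite and the kernel matrices are nonsingular. We obtain both statements from an explicit factorization of the difference, which follows in a few lines from the formula for the difference of two inverses. The proof uses no eigendecomposition, limit or optimality theorem. The factorization and the semi-definiteness also hold for unequal designs and incomplete pairs.

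**Keywords:** Correlated errors; Efficiency; Hat matrix; Penalized weighted least-squares; Posterior covariance; Smoothing spline.

## 1 Introduction

When two responses are measured together, the error in one may carry information about the error in the other. It is then natural to ask whether a joint fit is more precise than two separate fits. For linear regressions with a common design the two fits coincide (Zellner 1962). Wang, Guo and Brown (2000, Theorem 1) showed that smoothing splines behave differently: under the conditions listed in the abstract, joint fitting gives a strict gain on a common design. Their proof diagonalizes the projected kernel matrix, removes the unpenalized space by a lemma, permutes the remaining matrices into $2\times2$ blocks, and evaluates each block entry by entry. We know of no other published proof of the whole theorem.

The weak inequality has a classical explanation. Smoothing splines are best linear unbiased predictors (see Robinson 1991), and the error of any other linear unbiased predictor is the optimal error plus an uncorrelated term (see Harville 1985). Chen, Fan and Wang (2026, Theorem 4.1) give a related Gaussian conditioning formula, which writes the variance reduction for one output as a nonnegative quadratic form. Such arguments yield semi-definiteness once the matrices being compared have been identified as error covariances. They do not by themselves yield strictness. Indeed, there are correlated models in which joint prediction gains nothing (Zhang and Cai 2015).

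In this paper we treat the joint fit as a perturbation of the separate fit. The standard identity for the difference of two inverses (see, e.g., Henderson and Searle 1981) expresses one hat matrix in terms of the other. Using this expression and its transpose factors the difference of the covariances, and both parts of the theorem can be read from the factors. The model and the efficiency theorem are due to Wang et al. (2000). Our contribution is the factorization and the proof it provides.

Section 2 defines the estimates and states the result. Section 3 compares the proof with the earlier arguments. The proof itself is in the Appendix.

## 2 Models and Estimation

### 2.1 The Bivariate Model

Following Wang et al. (2000), let

$$y_{ki}=f_k(t_{ki})+\epsilon_{ki},\qquad k=1,2;\quad i=1,\dots,n_k, \tag{1}$$

where $t_{ki}\in[0,1]$. The errors are jointly normal with mean zero, and those of response $k$ have variance $\sigma_k^2>0$. An observation is paired with at most one observation of the other response. Paired errors have correlation $\rho$, with $|\rho|<1$, and all other correlations are zero. Let $J$ be the $n_1\times n_2$ zero-one matrix that marks the pairs. We say that the data are *complete pairs on a common design* if $n_1=n_2$, $t_{1i}=t_{2i}$ for all $i$, and $J=I$.

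Stack the observations in a vector $\boldsymbol y$, first response first, and stack the function values in $\boldsymbol f$ in the same order. With $\theta=\sigma_1\sigma_2$ and $r=\sigma_1/\sigma_2$, the errors have covariance $\theta W^{-1}$, where

$$W^{-1}=D+N,\qquad D=\begin{pmatrix}rI&0\\0&I/r\end{pmatrix},\qquad N=\rho\begin{pmatrix}0&J\\J^T&0\end{pmatrix}. \tag{2}$$

Both $D$ and $W^{-1}$ are positive definite.

### 2.2 Joint and Separate Estimates

Let $T_k$ be the $n_k\times2$ matrix with rows $(1,\,t_{ki}-1/2)$, assumed to have full column rank. Let $\Sigma_k=\{R^1(t_{ki},t_{kj})\}_{i,j}$, where $R^1$ is the reproducing kernel of the penalized part of the cubic spline space (Wahba 1990). In particular, $\Sigma_k$ is symmetric and positive semi-definite. Let the columns of $Z_k$ be an orthonormal basis of the orthogonal complement of $\operatorname{span}(T_k)$. Fix smoothing parameters $0<\lambda_k\le\infty$, with $1/\infty=0$, and put

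$$T=\operatorname{diag}(T_1,T_2),\qquad Q=\operatorname{diag}(Z_1,Z_2),\qquad \tilde\Sigma=\operatorname{diag}(\Sigma_1/\lambda_1,\Sigma_2/\lambda_2).$$

The joint estimate minimizes

$$(\boldsymbol y-\boldsymbol f)^TW(\boldsymbol y-\boldsymbol f)+\sum_{k=1}^2\lambda_k\int_0^1 (f_k''(t))^2\,dt,$$

with $f_k$ constrained to be linear if $\lambda_k=\infty$. Its fitted values are $\hat{\boldsymbol f}=A\boldsymbol y$, where

$$A=I-W^{-1}P,\qquad P=QM^{-1}Q^T,\qquad M=Q^T(\tilde\Sigma+D+N)Q. \tag{3}$$

The matrix $M$ is positive definite because $\tilde\Sigma+W^{-1}$ is.

The separate estimates are ordinary smoothing splines with the matching parameters $\tilde\lambda_1=r\lambda_1$ and $\tilde\lambda_2=\lambda_2/r$. Their fitted values are $\tilde{\boldsymbol f}=S\boldsymbol y$, where

$$S=\operatorname{diag}(A_1,A_2),\qquad A_k=I-Z_k(I+C_k)^{-1}Z_k^T,\qquad C_k=Z_k^T\Sigma_kZ_k/\tilde\lambda_k. \tag{4}$$

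The matrices $A$ and $A_k$ are exactly those in the theorem of Wang et al. (2000), who write $Q_2$ for $Q$ and $Q_{k2}$ for $Z_k$. We take (3) and (4) as their definitions. Observe that $N$, $P$ and $S$ are symmetric.

### 2.3 Properties of the Joint Estimates

The theorem compares $AW^{-1}$ with

$$G=\begin{pmatrix}rA_1&\rho A_1JA_2\\ \rho A_2J^TA_1&A_2/r\end{pmatrix}=SD+SNS. \tag{5}$$

For $J=I$ this is the matrix $G$ of Wang et al. (2000).

The comparison takes its meaning from their Bayesian model. At the design points this model is $\boldsymbol y=\boldsymbol F+\boldsymbol\epsilon$ with $\boldsymbol F=T\boldsymbol\delta+\boldsymbol u$, where $\boldsymbol\delta\sim\mathrm N(0,aI)$, $\boldsymbol u\sim\mathrm N(0,\theta\tilde\Sigma)$ and $\boldsymbol\epsilon\sim\mathrm N(0,\theta W^{-1})$ are independent. For every $a>0$,

$$\operatorname{Cov}(\hat{\boldsymbol f}-\boldsymbol F)=\theta AW^{-1},\qquad \operatorname{Cov}(\tilde{\boldsymbol f}-\boldsymbol F)=\theta G. \tag{6}$$

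The first matrix is also the limit of the posterior covariance of $\boldsymbol F$ as $a\to\infty$ (Wang et al. 2000). These facts play no part in the proof of the theorem. We verify (6) in the Appendix only so that the interpretation covers arbitrary designs.

**Theorem 1** *In the setting of sections 2.1 and 2.2, the following hold.*

*(a) For any designs and any pairing,*

$$G-AW^{-1}=SNPNS, \tag{7}$$

*and this matrix is positive semi-definite.*

*(b) Suppose that the data are complete pairs on a common design and that $\rho\ne0$. Then, for $\boldsymbol x=(\boldsymbol x_1^T,\boldsymbol x_2^T)^T$ with $\boldsymbol x_k\in\mathbb R^{n_k}$,*

$$\boldsymbol x^T(G-AW^{-1})\boldsymbol x=0\quad\Longleftrightarrow\quad C_kZ_k^T\boldsymbol x_k=0\ \text{ for }k=1,2. \tag{8}$$

*In particular, if also $\lambda_1,\lambda_2<\infty$ and the $\Sigma_k$ have full rank, then $\boldsymbol x^T(G-AW^{-1})\boldsymbol x>0$ for every $\boldsymbol x\notin\operatorname{span}(T)$.*

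See the Appendix for the proof. The theorem of Wang et al. (2000) consists of the semi-definiteness in (a), for complete pairs on a common design, together with the last sentence of (b).

Condition (8) also covers the boundary cases on such designs. If $\lambda_k=\infty$, then $C_k=0$ and nothing is gained for the $k$th function. If both parameters are infinite, the difference vanishes, as it does in linear regression. Strictness requires some assumption on the pairing, since $J=0$ makes (7) zero.

## 3 Discussion

The proof rests on the relation $A=S-SNP$. Since $P\boldsymbol y=W(\boldsymbol y-\hat{\boldsymbol f})$, it can be read as

$$\hat{\boldsymbol f}=S\{\boldsymbol y-NW(\boldsymbol y-\hat{\boldsymbol f})\}.$$

Thus the joint fit is the separate smoother applied to data that have been adjusted for the correlation.

Compared with the proof of Wang et al. (2000), the argument removes the eigendecomposition, the reduction lemma, the permutation and the entrywise evaluation. It is also more direct than the route through best linear unbiased prediction. That route needs the identifications (6) and the optimality of $\hat{\boldsymbol f}$ in order to reach $\theta(G-AW^{-1})=\operatorname{Cov}\{(S-A)\boldsymbol y\}$. It must then still analyze $S-A$ to prove strictness. Here the formula for $S-A$ gives (7) by substitution, so the probabilistic steps are unnecessary.

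The proof uses nothing about cubic splines beyond the matrix properties stated in section 2.2. It therefore applies unchanged to other kernels and unpenalized spaces, provided that $\operatorname{span}(T_1)=\operatorname{span}(T_2)$ in part (b). Like the original theorem, the result concerns fixed parameters. It makes no claim about the effect of estimating $\lambda_1$, $\lambda_2$, $r$ and $\rho$.

## 4 Appendix

**Proof of Theorem 1**

(a) Let $M_0$ and $P_0$ be the matrices $M$ and $P$ of (3) with $N$ replaced by zero. Then $M_0=\operatorname{diag}\{r(I+C_1),\,(I+C_2)/r\}$, so (4) says that $S=I-DP_0$. Since $M-M_0=Q^TNQ$, the identity $M_0^{-1}-M^{-1}=M_0^{-1}(M-M_0)M^{-1}$ gives $P_0-P=P_0NP$. Hence

$$S-A=NP-D(P_0-P)=(I-DP_0)NP=SNP. \tag{9}$$

Transposing (3) and (9) gives $PW^{-1}=I-A^T=I-S+PNS$. Therefore, by (9) and (5),

$$AW^{-1}=SW^{-1}-SNPW^{-1}=S(D+N)-SN(I-S+PNS)=G-SNPNS.$$

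This is (7). It follows that

$$\boldsymbol x^T(G-AW^{-1})\boldsymbol x=\boldsymbol v^TM^{-1}\boldsymbol v,\qquad \boldsymbol v=Q^TNS\boldsymbol x.$$

As $M$ is positive definite, this quantity is nonnegative, and it is zero exactly when $\boldsymbol v=0$.

(b) Now $J=I$ and $T_1=T_2$, so we may take $Z_1=Z_2=Z$. The two blocks of $\boldsymbol v$ are then $\rho Z^TA_2\boldsymbol x_2$ and $\rho Z^TA_1\boldsymbol x_1$. By (4),

$$Z^TA_k=\{I-(I+C_k)^{-1}\}Z^T=(I+C_k)^{-1}C_kZ^T.$$

Since $\rho\neq0$, this proves (8). If $\lambda_k<\infty$ and $\Sigma_k$ has full rank for both $k$, then each $C_k$ is positive definite. The condition in (8) becomes $Z^T\boldsymbol x_1=Z^T\boldsymbol x_2=0$, that is, $\boldsymbol x\in\operatorname{span}(T)$. ∎

**Proof of (6)** (not used above)

We have $PT=0$ and $P(\tilde\Sigma+W^{-1})P=P$. Hence $\operatorname{Cov}(P\boldsymbol y)=\theta P$ and $\operatorname{Cov}(P\boldsymbol y,\boldsymbol\epsilon)=\theta PW^{-1}$. The error $\hat{\boldsymbol f}-\boldsymbol F=\boldsymbol\epsilon-W^{-1}P\boldsymbol y$ therefore has covariance

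$$\theta(W^{-1}-2W^{-1}PW^{-1}+W^{-1}PW^{-1})=\theta AW^{-1}.$$

Since $ST=T$, the other error is $\tilde{\boldsymbol f}-\boldsymbol F=(S-I)\boldsymbol u+S\boldsymbol\epsilon$, with covariance

$$\theta\{(S-I)\tilde\Sigma(S-I)+SDS\}+\theta SNS.$$

The term in braces does not involve $\rho$. At $\rho=0$ we have $N=0$, $A=S$ and $W^{-1}=D$, so the first calculation shows that this term equals $SD$. The total is $\theta G$ by (5). ∎
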